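# Higher-Order Multiplier Rules for Strict Minimizers in Set-Valued Optimization with General Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study strict local minimizers of order $m$ of a set-valued mapping with respect to a general preference mapping. We prove the necessary condition of Michalak and Studniarski with the optimal constant and determine all preferences for which it is valid. Our main result is a multiplier rule for objectives and preference sets that are sums of components in a space of finite dimension $d$. If the components are star-shaped and the growth constant is $\alpha$, then at each scale $t$ one linear functional supports all but $d$ components to order $m$, with total error at most $(d-1)(m-1)\alpha t^m$. It also controls a prescribed convex part of each remaining component. The error bound is optimal, and the rule is sufficient for growth with constant $\alpha/d^{2(m-1)}$. For arbitrary components, the rule holds without error for their derivatives and tangent cones. As an application, we characterize by prices the strict local minimizers of every order in star-shaped economies with finitely many goods.

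**Keywords** Set-valued optimization · Strict minimizers · Preference mappings · Multiplier rules · Welfare economics

**Mathematics Subject Classification** 49J53 · 90C46 · 91B15

## 1 Introduction

A consumer who can be satiated may prefer only a bounded set of bundles to the current one. Such preferences are not described by an ordering cone. This leads to optimization problems in which each outcome $y$ is assigned a general set $P(y)$ of better outcomes.

Michalak and Studniarski [15] studied strict local minimizers of order $m$ for such problems. At such a point $(\bar x,\bar y)$, the distance from $F(x)$ to $P(\bar y)$ is at least $\alpha\|x-\bar x\|^m$ for feasible $x$ near $\bar x$. Their main result [15, Theorem 1] extends a theorem of Li, Sun and Zhu [14] from cones to star-shaped preferences. It says that the $m$-th order lower derivative of $F$ in an admissible direction $u$ lies at distance at least $2^{-m}\alpha\|u\|^m$ from $P(\bar y)-\bar y$. The multiplier rule deduced from it requires convexity and does not retain $\alpha$. In the welfare model of [15] this derivative is empty for $m>1$, and only the case $m=1$ is treated. The authors ask for better necessary conditions, and for sufficient ones, in that model.

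For ordering cones, strict minimizers were also investigated by Flores-Bazán and Jiménez [8] and by Ha [9]. Kruger, López, Yang and Zhu [12, Proposition 3.4] computed the Hölder strong subregularity modulus of a mapping between finite-dimensional spaces from its graphical derivative. Their result applies to $x\mapsto F(x)-P(\bar y)$, restricted to the feasible set, but does not separate the objective from the preference. Dual conditions for general preferences were obtained by Bao and Mordukhovich [5] and by Cuong, Kruger and Thao [7]. These are necessary conditions of first order.

We first prove [15, Theorem 1] with $\alpha$ in place of $2^{-m}\alpha$, for a larger derivative, and for the largest possible class of preferences (Theorem 1). We then strengthen it, for finite-dimensional outcome spaces, to a multiplier rule of order $m$ that treats the summands of $F$ and $P(\bar y)$ individually (Theorem 2). For arbitrary data the rule is stated through derivatives and keeps the constant $\alpha$. For star-shaped data it also applies to the sets themselves. In this form it detects the curvature that the derivative misses, and it is sufficient as well as necessary (Theorem 4). None of its constants depends on the number of summands.

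Exceptional sets whose size is bounded by the dimension are familiar from the Shapley–Folkman theorem and its applications [2, 4, 17]. However, convexifying a set of size $t$ generally causes an error of order $t$, while we need an error of order $t^m$. We obtain this accuracy from a separation lemma related to the colorful Helly theorem [6, 10]. The use of multipliers depending on a scale is suggested by the duality between the growth of a convex function and the smoothness of its conjugate [3].

Section 2 contains the definitions and the separation lemma. Necessary conditions, including an approximate rule in infinite dimensions, are proved in Section 3, and sufficient conditions in Section 4. Section 5 deals with welfare economics. The examples in Section 6 show that the error bound and the number of exceptions are optimal.

## 2 Preliminaries

Let $X$ and $Y$ be real normed spaces, let $m\ge1$ be a real number, and let $B$ be the closed unit ball of $Y^*$. We consider the problem

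$$\text{Minimize } F(x)\ \text{ subject to } x\in S, \tag{1}$$

where $F:X\rightrightarrows Y$ and $S\subset X$. Minimization refers to a *preference mapping* $P:Y\rightrightarrows Y$, that is, a mapping with $y\notin P(y)$ for all $y$. We fix $\bar x\in S$ and $\bar y\in F(\bar x)$, and exclude the trivial case $P(\bar y)=\emptyset$. The mapping $P$ is *star-shaped at* $\bar y$ if $]\bar y,z[\,\subset P(\bar y)$ for every $z\in P(\bar y)$.

**Definition 1** [15] The pair $(\bar x,\bar y)$ is a *strict local minimizer of order* $m$ if $F(\bar x)\cap P(\bar y)=\emptyset$ and there exist $\alpha>0$ and a neighborhood $U$ of $\bar x$ such that

$$\|y-z\|\ge\alpha\|x-\bar x\|^m\quad\text{for all } x\in S\cap U,\ y\in F(x),\ z\in P(\bar y). \tag{2}$$

We call (2) the *growth condition*. It is a restatement of [15, (5)], and it extends to all $z\in\operatorname{cl}P(\bar y)$.

**Definition 2** Consider the relations

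$$\bar x+h_lu_l\in S,\qquad \bar y+h_l^mv_l\in F(\bar x+h_lu_l)\quad\text{for all large } l. \tag{3}$$

(a) The *upper derivative* $\overline d^{\,m}_SF(\bar x,\bar y)(u)$ consists of all $v$ such that (3) holds for some $h_l\to0^+$ and $(u_l,v_l)\to(u,v)$.

(b) The *adjacent derivative* relative to $S$ in the direction $u$ consists of all $v$ such that, for every $h_l\to0^+$, (3) holds for some $(u_l,v_l)\to(u,v)$.

(c) The *lower derivative* $\underline d^mF(\bar x,\bar y)(u)$ consists of all $v$ such that, for every $h_l\to0^+$ and $u_l\to u$, the second relation in (3) holds for some $v_l\to v$. We omit the superscript when $m=1$.

The *contingent cone* $K(M,\bar x)$ consists of all $u$ such that $\bar x+h_lu_l\in M$ for some $h_l\to0^+$ and $u_l\to u$. The *adjacent cone* to $A\subset Y$ at the origin is

$$T(A):=\{a\in Y:\operatorname{dist}(ha,A)=o(h)\text{ as }h\to0^+\}.$$

We say that (1) is written in *separable form* if

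$$X=\prod_{j=1}^NX_j,\quad S=\prod_{j=1}^NS_j,\quad F(x)=\sum_{j=1}^NF_j(x_j),\quad \operatorname{cl}(P(\bar y)-\bar y)=\operatorname{cl}\sum_{i=1}^nA_i, \tag{4}$$

where $0\in A_i\subset Y$ and $\|x\|^m=\sum_j\|x_j\|^m$. We then fix $\bar y_j\in F_j(\bar x_j)$ with $\sum_j\bar y_j=\bar y$. Every problem with $\bar y\in\operatorname{cl}P(\bar y)$ has this form for $N=n=1$. This includes all problems with star-shaped preferences.

**Definition 3** A *model* of (4) consists of a number $k\in[1,m]$ and sets $\Gamma_j\subset X_j\times Y$, $T_i\subset Y$, chosen in one of the following two ways.

(a) In the *derivative model*, $k=m$ and $T_i=T(A_i)$. The set $\Gamma_1$ is the graph of the upper derivative of $F_1$, and $\Gamma_j$, $j\ge2$, is the graph of the adjacent derivative of $F_j$. The derivatives are taken at $(\bar x_j,\bar y_j)$ relative to $S_j$.

(b) In the *exact model* of radius $\rho>0$ and degree $k$, we put $T_i=A_i$ and

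$$\Gamma_j=\{(x-\bar x_j,\,y-\bar y_j):x\in S_j,\ \|x-\bar x_j\|\le\rho,\ y\in F_j(x)\}.$$

A model is *star-shaped* if

$$(\lambda u,\lambda^kv)\in\Gamma_j,\quad\lambda a\in T_i\qquad\text{for all }(u,v)\in\Gamma_j,\ a\in T_i,\ \lambda\in[0,1]. \tag{5}$$

All these sets contain the origin. Rescaling $h_l$ shows that the derivative model is always star-shaped. The exact model of degree 1 is star-shaped if the sets $A_i$ and the graphs of $F_j$ over $S_j$ are star-shaped at the reference points, for instance if they are convex. We write $U_\rho:=\{x:\|x_j-\bar x_j\|\le\rho\text{ for all }j\}$.

**Proposition 1** *Consider the inequality*

$$\Big\|\sum_jv_j-\sum_ia_i\Big\|\ge\alpha\sum_j\|u_j\|^m\quad\text{for all }(u_j,v_j)\in\Gamma_j,\ a_i\in T_i. \tag{6}$$

*For the exact model, (6) is equivalent to (2) with $U=U_\rho$. For the derivative model, (6) follows from (2).*

*Proof* The first assertion is immediate from (4). For the second, take $h_l$ and $(u_{1,l},v_{1,l})$ from the definition of the upper derivative. With the same $h_l$, the adjacent derivatives provide $(u_{j,l},v_{j,l})\to(u_j,v_j)$ for $j\ge2$. There are also $a_{i,l}\to a_i$ with $h_l^ma_{i,l}\in A_i$. For large $l$, apply (2) to

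$$x=\bar x+h_l(u_{j,l})_j,\qquad y=\bar y+h_l^m\sum_jv_{j,l},\qquad z=\bar y+h_l^m\sum_ia_{i,l}\in\operatorname{cl}P(\bar y).$$

Dividing by $h_l^m$ and passing to the limit gives (6). □

Put $\mu:=m/k$. For $t>0$, define

$$\psi_t(s):=\begin{cases}s^m&\text{for }0\le s\le t,\\ \mu t^{m-k}s^k-(\mu-1)t^m&\text{for }s>t.\end{cases}$$

If $k=m$, then $\psi_t(s)=s^m$. If $k=1$, then $\psi_t$ continues $s^m$ along its tangent at $t$.

**Lemma 1** *For $s\ge0$, $\lambda\in[0,1]$ and $u\in X$, we have*

$$\lambda\psi_t(s)\le\lambda^\mu s^m+(1-\lambda)(\mu-1)t^m, \tag{7}$$

$$\sum_j\psi_t(\|u_j\|)\ge\psi_t(\|u\|). \tag{8}$$

*Proof* We may assume $s>0$ and $u\ne0$. Let $\tau:=\min\{s,t\}$. The convex function $w\mapsto w^\mu$ lies above its tangent at $\tau^k$. Taking $w=\lambda s^k$, we get

$$\lambda^\mu s^m\ge\mu\tau^{m-k}\lambda s^k-(\mu-1)\tau^m=\lambda\psi_t(s)-(1-\lambda)(\mu-1)\tau^m,$$

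which implies (7). Next, $\psi_t(s)/s^m=\mu w^{\mu-1}-(\mu-1)w^\mu$ with $w=(\tau/s)^k$, and this expression is nondecreasing in $w\in\,]0,1]$. Hence $\psi_t(s)/s^m$ is nonincreasing in $s$. Thus $\psi_t(\|u_j\|)\ge\|u_j\|^m\psi_t(\|u\|)/\|u\|^m$, and summation gives (8). □

For a nonempty set $C\subset Y\times\mathbb R$ and $p\in Y^*$, we define the *defect*

$$\Delta(C,p):=\sup\{r-\langle p,v\rangle:(v,r)\in C\}.$$

It is nonnegative if $C$ contains the origin.

**Lemma 2** *Let $1\le d=\dim Y<\infty$ and $\eta\ge0$. Let $R_1,\dots,R_J\subset Y\times\mathbb R$ contain the origin. Suppose that every sum $(v,r)=\sum_\nu\lambda_\nu(v_\nu,r_\nu)$, with $(v_\nu,r_\nu)\in R_\nu$ and $\lambda_\nu\in[0,1]$, satisfies*

$$r\le\|v\|+\eta\sum_\nu(1-\lambda_\nu),\qquad\text{and}\qquad r\le0\ \text{ if }v=0. \tag{9}$$

*Then, for any nonempty convex sets $C_\nu\subset R_\nu$, there exist $p\in B$ and $I\subset\{1,\dots,J\}$ with $|I|\le d$ such that*

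$$\sum_{\nu\notin I}\Delta(R_\nu,p)\le(d-1)\eta,\qquad\Delta(C_\nu,p)\le(d-1)\eta\quad\text{for all }\nu.$$

*Proof* We identify $(v,r)$ with the affine function $p\mapsto r-\langle p,v\rangle$. Fix $\varepsilon>0$, finite sets $R'_\nu\subset R_\nu$ containing the origin, and nonempty finite sets $C'_\nu\subset C_\nu$. Put

$$\sigma_\nu:=\Delta(R'_\nu,\cdot)\ge0,\quad\kappa_\nu:=\Delta(C'_\nu,\cdot),\quad\gamma:=(d-1)\eta,\quad\theta:=\gamma+(2J+1)\varepsilon.$$

For $p\in B$, let $b_\nu^p$ be the convex combination of the functions $f\in C'_\nu$ with weights proportional to $\max\{0,f(p)-\kappa_\nu(p)+\varepsilon\}$. Then $b_\nu^p\in C_\nu$ depends continuously on $p$, and

$$b_\nu^p(p)\ge\kappa_\nu(p)-\varepsilon. \tag{10}$$

*Step 1: shifted grids.* Take a homeomorphism $\phi:B\to[0,1]^d$ that maps boundary onto boundary. For a positive integer $H$, put

$$Z_\nu:=\frac1H\Big(\mathbb Z+\frac{2\nu-1}{2J}\Big),\qquad\chi_\nu(p):=\min\Big\{1,\ 2JH\min_{1\le i\le d}\operatorname{dist}(\phi_i(p),Z_\nu)\Big\},$$

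and $I(p):=\{\nu:\chi_\nu(p)<1\}$. A real number is at distance less than $1/(2JH)$ from at most one of the sets $Z_\nu$. The numbers 0 and 1 are that close to none of them. Therefore

$$|I(p)|\le d\ \text{ on }B,\qquad|I(p)|\le d-1\ \text{ on the boundary of }B. \tag{11}$$

Let $W_\nu:=\{p\in B:\chi_\nu(p)=0\}$. The nonempty preimages under $\phi$ of the components of $(\mathbb R\setminus Z_\nu)^d$ will be called *$\nu$-cells*. They form a finite partition of $B\setminus W_\nu$ into relatively open sets. Since $\phi^{-1}$ is uniformly continuous, we can fix $H$ so that, for each $\nu$, every function in $R'_\nu\cup C'_\nu$ varies by at most $\varepsilon$ on each $\nu$-cell. The same is then true of $\sigma_\nu$ and $\kappa_\nu$.

*Step 2: a continuous selection.* Call a $\nu$-cell *low* if $\kappa_\nu\le\theta$ throughout it. In each low $\nu$-cell choose a point and a function $f\in R'_\nu$ attaining $\sigma_\nu$ at that point, and put $g_\nu^p:=f$ for all $p$ in the cell. Then

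$$g_\nu^p(p)\ge\sigma_\nu(p)-2\varepsilon\quad\text{on low $\nu$-cells}. \tag{12}$$

At all other points of $B$ put $g_\nu^p:=b_\nu^p$. Define the continuous function

$$\lambda_\nu(p):=\max\big\{\chi_\nu(p),\ \min\{1,(\kappa_\nu(p)-\theta)/\varepsilon\}\big\}\in[0,1].$$

The mapping $p\mapsto\lambda_\nu(p)g_\nu^p$ is continuous. This is clear outside $W_\nu$. If $p\in W_\nu$ and $\kappa_\nu(p)>\theta$, then some neighborhood of $p$ meets no low $\nu$-cell, so $g_\nu=b_\nu$ there. If $p\in W_\nu$ and $\kappa_\nu(p)\le\theta$, then $\lambda_\nu(p)=0$, and continuity follows from the boundedness of $g_\nu$.

Suppose that $\lambda_\nu(p)>0$ and that $p$ lies in no low $\nu$-cell. Then either $p\in W_\nu$ and $\kappa_\nu(p)>\theta$, or $p$ lies in a $\nu$-cell on which $\kappa_\nu$ exceeds $\theta$ somewhere. In both cases (10) gives

$$g_\nu^p(p)\ge\theta-2\varepsilon. \tag{13}$$

*Step 3: a fixed point.* Put $g^p:=\sum_\nu\lambda_\nu(p)g_\nu^p$, and fix a Euclidean structure on $Y^*$. By Brouwer's theorem, the mapping $p\mapsto\operatorname{proj}_B(p-\nabla g^p)$ has a fixed point $p$. At this point the affine function $g^p=(v,r)$ attains its minimum over $B$, so $g^p(p)=r-\|v\|$.

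If $v=0$, this value is nonpositive by (9). Otherwise $p$ is a boundary point of $B$, and by (11) at most $d-1$ of the numbers $\lambda_\nu(p)$ differ from 1. In both cases (9) yields

$$\sum_\nu\lambda_\nu(p)g_\nu^p(p)\le\gamma. \tag{14}$$

By (12) and (13), every term of this sum is at least $-2\varepsilon$. If $\lambda_\nu(p)=1$, then $p$ lies in a low $\nu$-cell, since otherwise (13) would make the sum at least $\theta-2J\varepsilon>\gamma$.

This has two consequences. First, $\kappa_\nu(p)\ge\theta+\varepsilon$ is impossible for every $\nu$. Second, (12) applies to every $\nu\notin I:=I(p)$. Using (14), we obtain

$$\sum_{\nu\notin I}\sigma_\nu(p)\le\gamma+2J\varepsilon,\qquad\kappa_\nu(p)\le\gamma+(2J+2)\varepsilon\quad\text{for all }\nu. \tag{15}$$

*Step 4: compactness.* The pairs $(p,I)$ satisfying (15) form a nonempty closed subset of the compact space $B\times\{I:|I|\le d\}$. This subset shrinks when $\varepsilon$ decreases or the finite sets grow. Hence all these subsets have a common element, which satisfies the assertion. □

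*Remark 1* The shifted grids are borrowed from Kolmogorov's proof of his superposition theorem [11]. The special case $\eta=0$, $C_\nu=\{0\}$ follows from Lovász's colorful Helly theorem [6], in the matroid form of Kalai and Meshulam [10], applied to the sets $\{p\in B:f(p)\le0\}$, $f\in R_\nu$. We need $\eta>0$ to handle curvature, and prescribed sets $C_\nu$ to obtain sufficiency.

## 3 Necessary Optimality Conditions

We begin with the feasible set considered in [15]:

$$S=\{x\in M:G(x)\cap(-Q)\ne\emptyset\},\qquad\bar z\in G(\bar x)\cap(-Q). \tag{16}$$

Here $M\subset X$, $G:X\rightrightarrows Z$, and $Q$ is a closed convex cone with nonempty interior in a normed space $Z$. We call $u\in K(M,\bar x)\setminus\{0\}$ *admissible* if $\underline dG(\bar x,\bar z)(u)$ meets $-\operatorname{int}Q$. With $B_Y$ denoting open balls, the conclusion of [15, Theorem 1] is

$$\underline d^mF(\bar x,\bar y)(u)\cap\big(B_Y(0,\beta\|u\|^m)+P(\bar y)-\bar y\big)=\emptyset, \tag{17}$$

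for $\beta=\alpha/2^m$ and $P$ star-shaped at $\bar y$.

**Theorem 1** *Let $P$ be an arbitrary preference mapping, and put $A:=P(\bar y)-\bar y$.*

(a) *If (2) holds, then $\|v-a\|\ge\alpha\|u\|^m$ for all $u\in X$, $v\in\overline d^{\,m}_SF(\bar x,\bar y)(u)$ and $a\in T(A)$.*

(b) *Let $A\subset T(A)$, which is true when $P$ is star-shaped at $\bar y$. If (2) holds for the set (16), then (17) holds with $\beta=\alpha$ for every admissible $u$.*

(c) *If $A\not\subset T(A)$, there is a problem (1), (16) with a strict local minimizer $(\bar x,\bar y)$ of order $m$ and an admissible $u$ for which (17) fails for every $\beta>0$.*

*Proof* (a) If $0\notin\operatorname{cl}A$, then $T(A)=\emptyset$. Otherwise apply Proposition 1 with $N=n=1$ and $A_1=A\cup\{0\}$.

(b) Choose $h_l\to0^+$ and $u_l\to u$ with $x_l:=\bar x+h_lu_l\in M$. By admissibility, there are $w_l\to w\in-\operatorname{int}Q$ with $\bar z+h_lw_l\in G(x_l)$. These points lie in $-Q$ for large $l$, so $x_l\in S$. Thus $\underline d^mF(\bar x,\bar y)(u)\subset\overline d^{\,m}_SF(\bar x,\bar y)(u)$, and (a) applies.

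(c) Take $a\in A\setminus T(A)$. There are $\alpha>0$ and $h_l\to0^+$ with $\operatorname{dist}(h_l^ma,A)\ge\alpha h_l^m$. Let $X=Z=\mathbb R$, $Q=\mathbb R_+$, $\bar x=\bar z=0$, and

$$M=\{0,h_1,h_2,\dots\},\qquad G(x)=\{-x\},\qquad F(x)=\{\bar y+|x|^ma\}.$$

Then $(0,\bar y)$ is a strict local minimizer of order $m$, the direction $u=1$ is admissible, and $a$ belongs to both sets in (17). □

*Remark 2* The example $F(x)=\{\alpha|x|^m\}$, $P(y)=\,]-\infty,y[$ shows that $\beta=\alpha$ is optimal. The limiting argument behind (a) is the standard one; compare [12, Proposition 3.4].

*Remark 3* In [15] the direction is required to satisfy $\underline dG(\bar x,\bar z)(u)\subset-\operatorname{int}Q$. The proof there uses that this set is nonempty, and then $u$ is admissible. Nonemptiness cannot be omitted. Take $m=1$, $M=\mathbb R$, $Q=\mathbb R_+$, $F(x)=\{x\}$, $P(y)=\,]-\infty,y[$, and let $G(x)=\{0\}$ for $x\ge0$ and $G(x)=\{1\}$ for $x<0$. The origin is a strict minimizer and $\underline dG(0,0)(-1)=\emptyset$, but (17) fails for $u=-1$.

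We now turn to multipliers. Given a model and numbers $\alpha,t>0$, define the $N+n$ *components*

$$R_j^t:=\{(v,r):\exists u,\ (u,v)\in\Gamma_j,\ 0\le r\le\alpha\psi_t(\|u\|)\},\qquad R_{N+i}^t:=(-T_i)\times\{0\}.$$

Each of their defects involves only one summand of the problem:

$$\Delta(R_j^t,p)=\sup_{(u,v)\in\Gamma_j}\big(\alpha\psi_t(\|u\|)-\langle p,v\rangle\big),\qquad\Delta(R_{N+i}^t,p)=\sup_{a\in T_i}\langle p,a\rangle.$$

The following theorem is our main result.

**Theorem 2** *Consider a problem in separable form with $d=\dim Y<\infty$, and suppose that (2) holds. Take either the derivative model, or a star-shaped exact model with $U_\rho\subset U$. Put*

$$\gamma_t:=(d-1)(\mu-1)\alpha t^m.$$

*Then, for every $t>0$ and all nonempty convex sets $C_\nu\subset R_\nu^t$, there exist $p\in B$ and $I\subset\{1,\dots,N+n\}$ such that*

$$|I|\le d,\qquad\sum_{\nu\notin I}\Delta(R_\nu^t,p)\le\gamma_t,\qquad\Delta(C_\nu,p)\le\gamma_t\quad\text{for all }\nu. \tag{18}$$

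*Proof* We verify (9) with $\eta:=(\mu-1)\alpha t^m$. Let $(v,r)=\sum_\nu\lambda_\nu(v_\nu,r_\nu)$, where $(v_\nu,r_\nu)\in R_\nu^t$ and $\lambda_\nu\in[0,1]$. For $j\le N$, choose $u_j$ with $(u_j,v_j)\in\Gamma_j$ and $r_j\le\alpha\psi_t(\|u_j\|)$. By (5),

$$(\lambda_j^{1/k}u_j,\lambda_jv_j)\in\Gamma_j,\qquad-\lambda_{N+i}v_{N+i}\in T_i.$$

Proposition 1 therefore gives

$$\|v\|\ge\alpha\sum_j\lambda_j^\mu\|u_j\|^m. \tag{19}$$

Combining (19) with (7), we get

$$r\le\alpha\sum_j\lambda_j\psi_t(\|u_j\|)\le\|v\|+\eta\sum_j(1-\lambda_j).$$

If $v=0$, then (19) shows that $\lambda_j=0$ or $u_j=0$ for each $j$, and so $r=0$. Thus (9) holds, and Lemma 2 yields (18). □

For the derivative model we have $\gamma_t=0$. This gives a rule that needs neither convexity nor star-shapedness of the data.

**Corollary 1** *Consider the derivative model of a separable problem with $d=\dim Y<\infty$, and let (2) hold. For any prescribed $(u_j,v_j)\in\Gamma_j$ and $a_i\in T_i$, there exists $p\in B$ such that*

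$$\langle p,v_j\rangle\ge\alpha\|u_j\|^m\quad(j=1,\dots,N),\qquad\langle p,a_i\rangle\le0\quad(i=1,\dots,n). \tag{20}$$

*Moreover, all but at most $d$ of these $N+n$ inequalities hold, with the same $p$, on the whole of the corresponding set $\Gamma_j$ or $T_i$.*

*Proof* Apply Theorem 2 with $C_j=\{(v_j,\alpha\|u_j\|^m)\}$ and $C_{N+i}=\{(-a_i,0)\}$. □

Adding the inequalities (20) gives back (6). Thus, for finite-dimensional $Y$, Theorem 2 contains Theorem 1(a), and no information is lost in passing to multipliers.

In infinite dimensions, the number of exceptions depends on the geometry of $Y$. We say that a Banach space $Y$ has *type* $q\in\,]1,2]$ with constant $\tau$ if

$$\mathbb E\Big\|\sum_j\xi_j\Big\|^q\le\tau^q\sum_j\mathbb E\|\xi_j\|^q$$

for all finite families of independent, finitely valued random vectors with mean zero. Hilbert spaces have type 2 with $\tau=1$. We use the following theorem of Pisier (see [13, Chapter 9]): if $Y$ has no type $q>1$, then for every $N$ its unit ball contains vectors $e_0,\dots,e_N$ such that

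$$\Big\|\sum_jc_je_j\Big\|\ge\frac12\sum_j|c_j|\quad\text{for all real }c_j. \tag{21}$$

**Theorem 3** *Let $Y$ be a Banach space. Consider separable problems that satisfy (2) and whose derivative model satisfies $\|v\|\le c\|u\|^m$ on every $\Gamma_j$.*

(a) *Let $Y$ have type $q$ with constant $\tau$, and let $D\subset\sum_iT_i$ be a convex cone containing 0. For each positive integer $s$, there exists $p\in B$, nonpositive on $D$, such that*

$$\langle p,v\rangle\ge\beta\|u\|^m\quad\text{for all }(u,v)\in\Gamma_j \tag{22}$$

*holds with $\beta:=\alpha-2\tau cs^{1/q-1}$ for all but at most $s-1$ indices $j$.*

(b) *If $Y$ has no type $q>1$, then for every $N$ there is such a problem, with $\alpha=1/2$ and $c=1$, in which (22) fails for every $j$, every $p\in Y^*$ and every $\beta>0$.*

*Proof* (a) We use Maurey's sampling argument [16]; see [1] for related colorful theorems. Put $V_j:=\{v:(u,v)\in\Gamma_j\text{ for some }\|u\|=1\}$. If $V_j=\emptyset$, then $\Gamma_j=\{0\}$, so (22) holds and we discard this index. If $\beta\le0$ or fewer than $s$ indices remain, take $p=0$. Otherwise consider the nonempty convex set

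$$V:=\Big\{\sum_j\lambda_jw_j:\ w_j\in\operatorname{conv}V_j,\ 0\le\lambda_j\le\frac1s,\ \sum_j\lambda_j=1\Big\}.$$

Let $w=\sum_j\lambda_jw_j\in V$ and $a\in D$. Choose independent, finitely valued random vectors $\xi_j\in V_j$ with means $w_j$. By (5) and (6), we always have $\|\sum_j\lambda_j\xi_j-a\|\ge\alpha$. On the other hand,

$$\mathbb E\Big\|\sum_j\lambda_j(\xi_j-w_j)\Big\|\le2\tau c\Big(\sum_j\lambda_j^q\Big)^{1/q}\le2\tau cs^{1/q-1}.$$

Hence $\|w-a\|\ge\beta$. Separating $V-D$ from $B_Y(0,\beta)$, we find $p$ of norm 1 with $\langle p,w-a\rangle\ge\beta$ for all $w\in V$ and $a\in D$. Thus $p\le0$ on $D$ and $p\ge\beta$ on $V$.

If $s$ of the sets $V_j$ contained points at which $p<\beta$, the average of these points would contradict the last inequality. For the remaining indices, (22) follows by homogeneity.

(b) With the vectors from (21), put $S_j=X_j=\mathbb R$, $F_j(x)=\{\operatorname{sgn}(x)|x|^me_j\}$ and $P(y)=y+\,]0,1]e_0$. Then (2) holds at the origin with $\alpha=1/2$. Each $\Gamma_j$ is the graph of $F_j$ and contains both $(1,e_j)$ and $(-1,-e_j)$, so (22) fails. □

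## 4 Sufficient Optimality Conditions

We now show that the rule (18) implies growth of order $m$.

**Theorem 4** *Consider a model of a separable problem with $d=\dim Y<\infty$, and let $\alpha>0$. Suppose that, for every $t>0$ and all singletons $C_\nu\subset R_\nu^t$, there exist $p\in B$ and $I$ satisfying (18).*

(a) *If the model is exact, then (2) holds on $U_\rho$ with the constant $\alpha/d^{2(\mu-1)}$.*

(b) *For the derivative model, assume in addition that $\dim X<\infty$, that $A_i\subset T_i$ for all $i$, that the upper and adjacent derivatives of $F_j$ coincide for $j\ge2$, and that*

$$\Big[(0,v_j)\in\Gamma_j\text{ for all }j,\ \ \sum_jv_j\in\operatorname{cl}\sum_iT_i\Big]\ \Longrightarrow\ v_1=\dots=v_N=0. \tag{23}$$

*Then, for every $\beta\in\,]0,\alpha[$, we have $\operatorname{dist}(\sum_jy_j,P(\bar y))\ge\beta\|x-\bar x\|^m$ whenever $x\in S$, $y_j\in F_j(x_j)$, and each $(x_j,y_j)$ is sufficiently close to $(\bar x_j,\bar y_j)$.*

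*Proof* Take $(u_j,v_j)\in\Gamma_j$ and $a_i\in T_i$, with $u=(u_j)_j\ne0$. Define $t\le\|u\|$ by $\|u\|^k=d^2t^k$. Apply the assumption to $C_j=\{(v_j,\alpha\psi_t(\|u_j\|))\}$ and $C_{N+i}=\{(-a_i,0)\}$.

The indices outside $I$ contribute at most $\gamma_t$ to $\sum_\nu\Delta(C_\nu,p)$ in total, and each index in $I$ contributes at most $\gamma_t$. Using $\|p\|\le1$ and (8), we obtain

$$\begin{aligned}\Big\|\sum_jv_j-\sum_ia_i\Big\|&\ge\alpha\psi_t(\|u\|)-(d^2-1)(\mu-1)\alpha t^m\\&=\alpha\big(\mu d^2-(\mu-1)d^2\big)t^m=\frac{\alpha}{d^{2(\mu-1)}}\|u\|^m.\end{aligned} \tag{24}$$

The resulting inequality is trivial for $u=0$. Part (a) now follows from Proposition 1.

For (b), move the reference points to the origin. The closed cone $T:=\operatorname{cl}\sum_iT_i$ then contains $P(\bar y)$. If the assertion is false, there are feasible $(x_{j,l},y_{j,l})\to0$ such that, with $x_l:=(x_{j,l})_j$,

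$$\operatorname{dist}\Big(\sum_jy_{j,l},T\Big)<\beta\|x_l\|^m.$$

Put $h_l:=\max\{\|x_l\|,\max_j\|y_{j,l}\|^{1/m}\}>0$. Along a subsequence, the pairs $(x_{j,l}/h_l,\,y_{j,l}/h_l^m)$ converge to points $(u_j,v_j)\in\Gamma_j$ that are not all zero. By (24) with $\mu=1$,

$$\alpha\|u\|^m\le\operatorname{dist}\Big(\sum_jv_j,T\Big)\le\beta\|u\|^m.$$

Hence $u=0$ and $\sum_jv_j\in T$. By (23), all $v_j$ vanish, a contradiction. □

*Remark 4* If the exact models of degree $k$ are star-shaped, Theorems 2 and 4(a) characterize the growth condition. They determine its best constant on $U_\rho$ up to the factor $d^{2(\mu-1)}$, for all $N$ and $n$, even when the spaces $X_j$ are infinite-dimensional. In (b), the restriction on $y_j$ is superfluous if the mappings $F_j$ are single-valued and continuous at $\bar x_j$.

## 5 Applications to Welfare Economics

We use the economy of [5] and [15, Section 5], with a commodity space $E$ of finite dimension $d$. The sets $S_1,\dots,S_N\subset E$ are the production sets together with the set of initial supplies, which we count as one more firm. There are $n$ consumers, with preference sets $P_i(z)\subset E\setminus\{z_i\}$ for $z\in E^n$. The problem is to minimize

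$$\Phi(x):=\Big\{z\in E^n:\sum_iz_i=\sum_jx_j\Big\}\quad\text{subject to }x\in\prod_jS_j, \tag{25}$$

with respect to $L(z):=\prod_iP_i(z)$. We give $E^n$ the norm $\sum_i\|z_i\|$.

Fix a feasible $\bar x$ and $\bar z\in\Phi(\bar x)$. If consumer $i$ is satiated, that is, $P_i(\bar z)=\emptyset$, we replace the $i$-th factor of $L(\bar z)$ by $\{\bar z_i\}$. Without this convention, one satiated consumer would make the allocation optimal. We assume that some consumer is not satiated, and that the sets

$$S_j-\bar x_j\qquad\text{and}\qquad A_i:=(P_i(\bar z)-\bar z_i)\cup\{0\}$$

are star-shaped at the origin. The assumptions of [15, Theorem 6] on convexity, interior points and pointed tangent cones are not needed.

*Remark 5* For $m>1$, the set $\underline d^m\Phi(\bar x,\bar z)(u)$ is empty for every $u$. Indeed, the defining relation reads $\sum_iv_{i,l}=h_l^{1-m}\sum_ju_{j,l}$, and one can choose $u_l\to u$ so that the right-hand side is unbounded. Thus (17) gives no information here, and we use the exact model.

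Fix $\alpha,\rho,t>0$, take $k=1$ in $\psi_t$, and let $\pi\in E^*$ be a price. A *deviation* of firm $j$ is a vector $u\in S_j-\bar x_j$ with $\|u\|\le\rho$. Its *gain* is $\langle\pi,u\rangle+\alpha\psi_t(\|u\|)$, the change in profit plus a premium for leaving $\bar x_j$. A deviation of consumer $i$ is a vector $a\in A_i$, and its gain is the saving $-\langle\pi,a\rangle$. We denote by $\Pi_\nu^t(\pi)\ge0$ the supremum of the gains of agent $\nu$.

**Theorem 5** *Under the above assumptions, let $\Phi(\bar x)\cap L(\bar z)=\emptyset$. Then $(\bar x,\bar z)$ is a strict local minimizer of order $m$ for (25) if and only if there exist $\alpha,\rho>0$ with the following property. For every $t>0$ and every choice of one deviation for each agent, there are a price $\pi$ with $\|\pi\|\le1$ and a set $I$ of at most $d$ agents such that*

(i) $\sum_{\nu\notin I}\Pi_\nu^t(\pi)\le(d-1)(m-1)\alpha t^m$;

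(ii) *the gain of each chosen deviation is at most $(d-1)(m-1)\alpha t^m$.*

*More precisely, growth on $U_\rho$ with constant $\alpha$ implies this property, and the property implies growth on $U_\rho$ with constant $\alpha/d^{2(m-1)}$.*

*Proof* For $z\in E^n$, we have $\operatorname{dist}(z,\Phi(x))=\|\sum_iz_i-\sum_jx_j\|$. One inequality is the triangle inequality, and the other follows by changing only $z_1$. By star-shapedness, $\operatorname{cl}L(\bar z)=\bar z+\prod_i\operatorname{cl}A_i$. Therefore

$$\operatorname{dist}(\Phi(x),L(\bar z))=\operatorname{dist}\Big(\sum_j(x_j-\bar x_j),\ \sum_iA_i\Big).$$

So the growth condition for (25) coincides with (2) for

$$Y=E,\qquad F_j(x_j)=\{x_j\},\qquad P(y)=y+\Big(\sum_iA_i\Big)\setminus\{0\}.$$

This problem has the form (4), because $\sum_iA_i$ is star-shaped and different from $\{0\}$. Its exact model of degree 1 is star-shaped. With $\pi=-p$, we have $\Pi_\nu^t(\pi)=\Delta(R_\nu^t,p)$. The chosen deviations correspond to the singletons $\{(u_j,\alpha\psi_t(\|u_j\|))\}$ and $\{(-a_i,0)\}$, and lowering the last coordinate only lowers the defect. It remains to apply Theorems 2 and 4(a). □

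The exceptional agents disappear under replication. In the *$r$-fold replica*, each agent is replaced by $r$ copies with the same reference plan and the same set $S_j$ or $A_i$.

**Corollary 2** *Under the assumptions of this section, the following are equivalent.*

(a) *The growth condition of order $m$ holds in the $(d+1)$-fold replica.*

(b) *There exist $\alpha,\rho>0$ and prices $\pi_t$ with $\|\pi_t\|\le1$ such that $\sum_{\nu=1}^{N+n}\Pi_\nu^t(\pi_t)\le(d-1)(m-1)\alpha t^m$ for all $t>0$.*

(c) *The growth condition of order $m$ holds in every replica.*

*Proof* Assume (a), and apply Theorem 2 to the replica as in the preceding proof. Each agent has a copy outside $I$, and all $\Pi_\nu^t$ are nonnegative, so (b) follows. If (b) holds, the total gain in the $r$-fold replica is at most $r(d-1)(m-1)\alpha t^m$. The computation (24), with $d^2$ replaced throughout by $1+r(d-1)$, gives growth with constant $\alpha/(1+r(d-1))^{m-1}$. Finally, (c) contains (a). □

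## 6 Examples

The first example shows that the error bound in Theorems 2 and 5 is optimal, already for convex economies with bounded preference sets.

*Example 1* Let $d\ge2$, $m>1$, and let $E=\mathbb R^{d-1}\times\mathbb R$ carry the $\ell_1$ norm. Choose $\rho>0$ with $m((d+1)\rho)^{m-1}\le1$. For each $r=1,\dots,d-1$, there are $d+1$ firms with production set $[0,\rho]e_r$, where $e_r$ is the $r$-th unit vector. There is no initial supply. We take $\bar x=0$, $\bar z=0$, and $n>d$ consumers with $P_i(\bar z)=n^{-1}A\setminus\{0\}$, where

$$A:=\Big\{(w,b):\sum_r|w_r|^m\le b\le1\Big\}.$$

Since $A$ is convex, $\sum_iA_i=A$. Every preferred bundle has $b>0$, so $\Phi(\bar x)\cap L(\bar z)=\emptyset$.

The total production of a feasible plan $x$ is $(s,0)$, with $0\le s_r\le(d+1)\rho$. For $(w,b)\in A$, the choice of $\rho$ and the convexity of $|\cdot|^m$ give

$$\|(w,b)-(s,0)\|\ge\sum_r\big(|w_r|^m-ms_r^{m-1}(w_r-s_r)\big)\ge\sum_rs_r^m\ge\|x\|^m.$$

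Thus we have a strict minimizer of order $m$ with $\alpha=1$.

Suppose that, for some constant $c$ and all small $t$, there are $\pi$ and $I$ with

$$\|\pi\|\le1,\qquad|I|\le d,\qquad\sum_{\nu\notin I}\Pi_\nu^t(\pi)\le ct^m.$$

Each group of firms has a member outside $I$. Its deviation $\rho e_r$ shows that

$$-\pi_r\ge mt^{m-1}-(c+m-1)t^m/\rho,\qquad r=1,\dots,d-1. \tag{26}$$

Since $\pi_d\le1$, the deviation $n^{-1}(t,\dots,t,(d-1)t^m)$ gives each consumer a gain of at least $n^{-1}(d-1)(m-1)t^m-O(t^{m+1})$. At least $n-d$ consumers lie outside $I$. Letting $t\to0^+$, we get

$$c\ge\Big(1-\frac dn\Big)(d-1)(m-1).$$

As $n$ is arbitrary, the coefficient $(d-1)(m-1)$ cannot be lowered.

**Discussion** The classical price $(0,\dots,0,1)$ supports every agent in this economy. It leaves all firms indifferent, so it does not reveal the order of the minimizer. In fact, no price independent of $t$ satisfies condition (i) of Theorem 5. By (26), such a price would have $\pi_r<0$ for $r<d$, and then every consumer would have a positive gain independent of $t$.

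*Example 2* We show that $d$ exceptions may be needed in Theorem 2, for every $d\ge2$ and $m\ge1$. Let $Y=\mathbb R^{d-2}\times\mathbb R^2$, normed by the sum of the $\ell_1$ norm of the first factor and the Euclidean norm $|\cdot|$ of the second. Let $\Lambda\subset\mathbb R^2$ be the union of three rays from the origin at mutual angles $2\pi/3$. Take $N=d-1$, $n=1$, and

$$S_j=\mathbb R,\quad F_j(x)=\{\operatorname{sgn}(x)|x|^me_j\}\qquad(j\le d-2),$$

$$S_{d-1}=\Lambda,\quad F_{d-1}(x)=\{(0,|x|^{m-1}x)\},\qquad A_1=\{0\}\times(-\Lambda).$$

Put $P(y)=y+(A_1\setminus\{0\})$. Since $\operatorname{dist}(w,-\Lambda)=\frac{\sqrt3}2|w|$ for $w\in\Lambda$, condition (2) holds at the origin with $\alpha=\sqrt3/2$. In the derivative model, $\Gamma_j$ is the graph of $F_j$ over $S_j$, and $T_1=A_1$.

Let $C_{d-1}$ consist of one point with $r>0$. By (18), the planar part of $p$ is nonzero, so it takes a negative value on $\Lambda$. Hence the components $d-1$ and $d$ have positive defects. Each component $j\le d-2$ contains both $(e_j,\alpha)$ and $(-e_j,\alpha)$, so its defect is positive too. As $\gamma_t=0$, all $d$ indices belong to $I$.

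**Discussion** Here no nonzero linear functional separates the range of the derivative from the preference set. A multiplier rule for nonconvex data must therefore allow exceptions, and the number allowed in Theorem 2 cannot be reduced in general.

## 7 Conclusions

We have proved the necessary condition of [15] with the optimal constant and for the largest possible class of preferences. For finite-dimensional outcome spaces we have strengthened it to a multiplier rule of order $m$. For star-shaped data this rule characterizes the growth condition, and it yields necessary and sufficient price conditions of every order in welfare economics. The following questions remain open.

1. The passage from multipliers back to growth loses the factor $d^{2(\mu-1)}$. We do not know whether a rule of this kind can recover the growth constant exactly when $d>1$ and $k<m$.
2. Theorem 3 covers infinite-dimensional outcome spaces only for the derivative model with bounded derivatives. It would be useful to find assumptions under which Theorem 5 extends to infinitely many goods.
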